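# On the best correlation structure for multivariate associated kernels with beta margins

Claude

*Autonomous unpublished manuscript*

## Abstract

Associated kernels on the unit cube are usually obtained by joining univariate beta kernels, either independently or through a correlation structure such as Sarmanov's. We determine how much the best possible structure can gain. The copula and the beta parameters may vary freely with the target point and the sample size, but not with the data. The densities are twice differentiable, with little or no curvature along a known subspace $V$ of $\mathbb R^d$. For every $V$, we find the smallest maximal mean integrated squared error up to a factor $(\log n)^{d/2}$. It is governed by linear relations between the cubes of the coordinates.

The rates are explicit in the main cases with no curvature along $V$. For an oblique line in the square, the exact rate is $n^{-8/11}$, whereas margins with their mode at the target cannot beat $n^{-2/3}$ and unconstrained kernels reach $n^{-4/5}$. For an oblique hyperplane, the exponent rises to $10/13$ in dimension three and to $4/5$ from dimension four. For a generic $V$ of dimension $m$, and for the risk away from the boundary, beta margins cost only a logarithmic factor if and only if $d\le\binom{m+2}{3}$.

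## 1. Introduction

A density on a bounded set can be smoothed by averaging probability density functions (pdfs) which live on that set and change shape with the target point. Chen (1999) introduced beta kernels for this purpose. Bouezmarni and Rombouts (2010) studied their products, whose mean integrated squared error (MISE) has order $n^{-4/(4+d)}$. A product kernel cannot be stretched along an oblique direction, although such stretching is known to be valuable for classical kernels (Wand and Jones, 1993). Kokonendji and Somé (2015) therefore defined associated kernels with a full bandwidth matrix. Their main example keeps Chen's beta margins and joins them by the correlation structure of Sarmanov (1966). It has a standard version, built by the mode-dispersion method, and a modified version with reduced bias.

Later work includes products of extended beta kernels (Somé et al., 2025) and Dirichlet kernels (Ouimet and Tolosana-Delgado, 2022). The closest lower bounds are those of Bertin and Klutchnikoff (2011), Bertin et al. (2023) and Ouimet (2026). Each concerns one parametric kernel on isotropic Hölder classes, where orientation does not affect the rate. Smoothing distributions with chosen margins and a free copula were used by Kojadinovic and Yi (2024) to estimate distribution functions. We know of no earlier result on the best rate that a correlation structure can give to a beta kernel density estimator.

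This work answers that question for densities which are nearly flat along a subspace, the situation in which a full bandwidth matrix is most useful. The lower bounds hold for all copulas and all beta parameters at once. They come from skewness: two beta margins of opposite skewness force a kernel of length $\ell$ to bend by about $\ell^2$. In higher dimension, the other coordinates can sometimes absorb this bending. Theorem 2.11 shows that third moments are the only obstruction, up to logarithms, for every subspace and up to the boundary of the cube.

The construction is related to joint mixability, which asks for random variables with given margins and a constant sum. Known sufficient conditions cover, among others, monotone, concave and symmetric unimodal densities; see Wang (2015) and Wang and Wang (2016). We need an approximate version for skewed bell-shaped margins and an arbitrary subspace. We obtain it by interpolating cumulant generating functions, and prove positivity by the saddlepoint method of Daniels (1954). Linear independence of powers of linear forms plays a similar role in the characterization theorems of Kagan et al. (1973). Our logarithmic lower bound is a quantitative form of the "mean condition" for mixability.

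Section 2 gives the obstruction, the construction and the general risk formula. Section 3 derives explicit rates and compares them with those of the standard and modified versions. Section 4 summarizes the results and their limits. Two analytic lemmas are proved in the appendix, Section 5.

## 2. Associated kernel estimators with beta margins

Let $X_1,\dots,X_n$ be independent with pdf $f$ on $\mathbb T_d=[0,1]^d$, where $d\ge2$ and $n\ge3$. We consider
$$\widehat f_n(x)=\frac1n\sum_{i=1}^nK_x(X_i),\tag{2.1}$$
where each $K_x$ is a nonrandom pdf on $\mathbb T_d$ and $(x,z)\mapsto K_x(z)$ is measurable. We write $Z$ for a random vector with pdf $K_x$ and $\mu$ for its mean. Thus $\mathbb E\widehat f_n(x)=\mathbb Ef(Z)$.

**Definition 2.1.** A pdf on $\mathbb T_d$ has *beta margins* if its $d$ univariate margins are beta laws. The estimator (2.1) has beta margins if every $K_x$ has. The $2d$ parameters and the copula may depend arbitrarily on $x$ and $n$.

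**Example 2.2.** The *standard margins* are $\mathrm{Beta}(1+x_j/h_j,\,1+(1-x_j)/h_j)$, with mode $x_j$. The *modified margins* are $\mathrm{Beta}(x_j/h_j,\,(1-x_j)/h_j)$, with mean $x_j$. The two beta-Sarmanov kernels of Kokonendji and Somé (2015) have these margins, the second outside a shrinking boundary region.

Fix a subspace $V$ of dimension $m\in\{1,\dots,d-1\}$ and put $k=d-m$. Let $z^\perp$ be the orthogonal projection of $z$ on $V^\perp$. For $\lambda\in[0,1]$, set
$$Q(z)=|z^\perp|^2+\lambda|z|^2=z^\top\mathbf Qz .$$
Let $\mathcal F$ be the class of pdfs $f\in\mathscr C^2(\mathbb T_d)$ such that $f\le2$ and $|z^\top\nabla^2f(x)z|\le Q(z)$ for all $x$ and $z$. For $0\le\alpha\le1/8$ and $\mathbb T_d^\alpha=[\alpha,1-\alpha]^d$, define
$$R_n^\alpha=\inf\,\sup_{f\in\mathcal F}\int_{\mathbb T_d^\alpha}\mathrm{MSE}(x)\,dx,\qquad R_n=R_n^0,\tag{2.2}$$
where $\mathrm{MSE}(x)=\mathbb E\{\widehat f_n(x)-f(x)\}^2$. The infimum runs over all estimators (2.1) with beta margins.

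**Remark 2.3.**

(i) For $\lambda=0$, each member of $\mathcal F$ is an affine function plus a function of $k$ linear indices. A small $\lambda>0$ describes an elongated density.

(ii) An associated kernel must contain $x$ in its support and concentrate at $x$. Our lower bounds do not use these conditions. The kernels with beta margins that give our upper bounds satisfy them at every interior point as $n\to\infty$.

(iii) Unless stated otherwise, the positive constants $C$, $\kappa$ and those implied by $\lesssim,\gtrsim,\asymp$ depend only on $d$ and $V$. They never depend on $n$, $\lambda$ or $x$.

Gradients are uniformly bounded on $\mathcal F$, so Taylor's formula at $\mu$ gives
$$\sup_{f\in\mathcal F}\mathrm{MSE}(x)\lesssim|\mu-x|^2+\{\mathbb EQ(Z-\mu)\}^2+n^{-1}\|K_x\|_2^2.\tag{2.3}$$
For a converse, let $D(x)$ be the sum of $\mathrm{MSE}(x)$ over the following $d+2$ members of $\mathcal F$:
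$$1,\qquad \tfrac12+z_j\quad(j=1,\dots,d),\qquad 1+\frac1{2d}\Big\{Q(z)-\int_{\mathbb T_d}Q\Big\}.$$
Under the first, the variance of $\widehat f_n(x)$ is $(\|K_x\|_2^2-1)/n$. Under the others, its biases are $\mu_j-x_j$ and $\{\mathbb EQ(Z)-Q(x)\}/(2d)$. Since $\mathbb EQ(Z-\mu)=\mathbb EQ(Z)-Q(\mu)$, there is a constant $C_0$ such that
$$|\mu-x|+\mathbb EQ(Z-\mu)\le C_0D(x)^{1/2},\qquad\|K_x\|_2^2\le1+nD(x).\tag{2.4}$$
All our lower bounds rest on (2.4), and hence on finitely many polynomial densities of degree at most two.

**Lemma 2.4.** *Let $Z\sim\mathrm{Beta}(p,q)$. Put $\nu=p+q$, $\mu=p/\nu$, $\delta=\mu(1-\mu)$, $\sigma^2=\delta/(\nu+1)$ and $\gamma=\sigma/\delta$. Let $g$ be the pdf of $S=(Z-\mu)/\sigma$.*

*(i) One has*
$$\mathbb E(Z-\mu)^3=\frac{2(\nu+1)}{\nu+2}\,(1-2\mu)\,\frac{\sigma^4}{\delta},\qquad \mathbb ES^4\le3+54\gamma^2 .$$
*If $g$ is square integrable, then $p,q>1/2$ and $\gamma\le2$.*

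*(ii) For complex $|\zeta|\le1/(6\gamma)$, $\mathbb Ee^{\zeta S}=\exp\{\zeta^2/2+\zeta^3\psi(\zeta)\}$. Here $\psi$ is holomorphic, real on the real axis, and $|\psi|\le2\gamma$.*

*(iii) If $\gamma\le1/2$, then $g\le1$, and $|\mathbb Ee^{i\tau S}|\le(4l/\tau^2)^{l/2}$ for all real $\tau\neq0$ and integers $1\le l\le(2\gamma)^{-2}$.*

*(iv) Let $W$ be standard normal and $T$ the increasing map such that $T(W)$ has pdf $g$. If $\gamma\le\gamma_0(d)$, then $\mathbb E\{T(W)-W\}^2\lesssim\gamma^2$ and $\mathbb E\,T'(W)^{-d}\lesssim1$.*

**Proof.** See Section 5.

### 2.1. Cells and local bandwidth matrices

For $s\in(0,\infty)^d$ and $w>0$, define a cell and its bandwidth matrix by
$$\mathcal C(s,w)=\{z:\ |z_j|\le s_j\text{ for all }j,\ Q(z)\le w^2\},\qquad\mathbf H(s,w)=\{w^{-2}\mathbf Q+\mathbf{Diag}(s_j^{-2})\}^{-1}.$$
Then
$$\{z^\top\mathbf H^{-1}z\le1\}\subseteq\mathcal C\subseteq\{z^\top\mathbf H^{-1}z\le d+1\},\qquad\operatorname{vol}\mathcal C\asymp(\det\mathbf H)^{1/2}.\tag{2.5}$$
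Suppose that $Z$ has pdf $K$, with $\operatorname{Var}Z_j\lesssim s_j^2$ for all $j$ and $\mathbb EQ(Z-\mu)\le w^2$. By Markov's inequality, $Z-\mu$ lies in a fixed multiple of $\mathcal C$ with probability at least $1/2$. The Cauchy–Schwarz inequality then gives
$$\|K\|_2^2\gtrsim1/\operatorname{vol}\mathcal C(s,w).\tag{2.6}$$

For $c\in\mathbb R^d$, put
$$F_c(z)=\sum_jc_jz_j^3,\qquad\|c\|_{\mathcal C}=\max_{\mathcal C}|F_c|,\qquad N_j(s,w)=\min_{c:\,c_j=1}\|c\|_{\mathcal C(s,w)}.$$
Thus $N_j$ is the uniform distance, on the cell, from $z_j^3$ to the span of the other cubes. The polarization identity for cubic forms gives
$$\Big|\sum_jc_jz_jz_j'z_j''\Big|\le\tfrac92\|c\|_{\mathcal C}\qquad(z,z',z''\in\mathcal C).\tag{2.7}$$
Let $e_j$ be the $j$th coordinate vector. The cell contains $\min(s_j,w/2)e_j$, so
$$\min(s_j,w/2)^3\le N_j(s,w)\le s_j^3.\tag{2.8}$$
The next definition balances $N_j$ against the third moment in Lemma 2.4(i).

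**Definition 2.5.** For $t\in(0,\infty)^d$ and $w>0$, let $s^*=s^*(t,w)$ be the positive solution of
$$s_j^4=t_jN_j(s,w),\qquad j=1,\dots,d.\tag{2.9}$$
We call $\mathcal C^*=\mathcal C(s^*,w)$ the *critical cell* and write $v(t,w)$ for its volume.

**Lemma 2.6.** *The solution $s^*$ exists, is unique and satisfies $s^*\le t$ coordinatewise. The function $v$ is continuous, nondecreasing in each argument and homogeneous of degree $d$. If $s_j^4\lesssim t_jN_j(s,w)$ for all $j$, then $v(t,w)\gtrsim\operatorname{vol}\mathcal C(s,w)$.*

**Proof.** We use the metric of Thompson (1963). The map $\Gamma(s)_j=\{t_jN_j(s,w)\}^{1/4}$ is nondecreasing. For $\theta\ge1$ one has $\mathcal C(\theta s,w)\subseteq\theta\,\mathcal C(s,w)$, so $\Gamma(\theta s)\le\theta^{3/4}\Gamma(s)$. Hence $\Gamma$ is a contraction for the complete metric $\max_j|\log(s_j/s_j')|$. It has a unique fixed point, and (2.8) gives $s^*\le t$.

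By iteration, $s\le\Gamma(s)$ implies $s\le s^*$. Therefore $s^*$ is nondecreasing in $(t,w)$. By uniqueness it is homogeneous of degree one. These two properties imply the assertions on $v$. Finally, if $s_j^4\le\theta t_jN_j(s,w)$ for all $j$, with $\theta\ge1$, then $s\le s^*(\theta t,\theta w)=\theta s^*(t,w)$. ∎

### 2.2. An obstruction common to all copulas

We first bound cubic moments. Only a second moment is assumed across $V$, so heavy tails in that direction cannot evade the bound.

**Lemma 2.7.** *Let $Y$ be a random vector with $\mathbb EQ(Y)\le w^2$, and with $\mathbb EY_j^2\le s_j^2$ and $\mathbb EY_j^4\lesssim(\mathbb EY_j^2)^2$ for all $j$. Then $\mathbb E|F_c(Y)|\lesssim\|c\|_{\mathcal C(s,w)}$ for all $c$.*

**Proof.** Let $|\cdot|_{\mathcal C}$ be the norm whose unit ball is $\mathcal C=\mathcal C(s,w)$, and put $\bar s_j=\max_{\mathcal C}|z_j|$. Then $\mathcal C=\mathcal C(\bar s,w)$ and $\lambda\bar s_j^2\le w^2$. Since $\mathbb E|Y|_{\mathcal C}^2\le d+1$ and $|Y_j|\le\bar s_j|Y|_{\mathcal C}$, we have $\|Y_j\|_{L^4}\lesssim\bar s_j$.

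Order the coordinates by increasing $\bar s_j$. Let $B$ be the set of indices $j$ for which $z_j$, as a linear form on $V$, is not in the span of the preceding coordinates. Let $\Pi z$ be the unique point of $V$ having the same coordinates as $z$ in $B$. Only finitely many projections $\Pi$ can occur. Moreover, $(\Pi z)_j$ involves only coordinates $z_i$ with $\bar s_i\le\bar s_j$, and $z-\Pi z=z^\perp-\Pi z^\perp$. Thus $U=\Pi Y$ satisfies
$$\|U_j\|_{L^4}\lesssim\bar s_j,\qquad\|Y_j-U_j\|_{L^2}\lesssim\min(\bar s_j,w).$$

As $Q(U)=\lambda|U|^2$, we get $\mathbb E|U|_{\mathcal C}^3\lesssim1$, and so $\mathbb E|F_c(U)|\lesssim\|c\|_{\mathcal C}$. By the Cauchy–Schwarz inequality,
$$|c_j|\,\mathbb E|Y_j^3-U_j^3|\lesssim|c_j|\,\bar s_j^{\,2}\min(\bar s_j,w).$$
The right side is $\lesssim\|c\|_{\mathcal C}$ by (2.7), applied with $z=z'$ attaining $\bar s_j$ and $z''=\min(\bar s_j,w/2)e_j$. Summing over $j$ completes the proof. ∎

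**Proposition 2.8.** *For every $(t,w)$ there are signs $\iota_1,\dots,\iota_d\in\{-1,1\}$ with the following property. Let $K$ be any pdf with beta margins such that*
$$\iota_j(1-2\mu_j)\ge\tfrac14\ \text{ and }\ \mu_j(1-\mu_j)\le t_j\ \text{ for all }j,\qquad\mathbb EQ(Z-\mu)\le w^2 .$$
*Then $\|K\|_2^2\gtrsim1/v(t,w)$.*

**Proof.** By (2.9), there are vectors $c^{(j)}$ with $\|c^{(j)}\|_{\mathcal C^*}=1$ and $c^{(j)}_j=t_j/s_j^{*4}$. Consider $c=\sum_j\xi_jc^{(j)}$, with $\xi$ uniform on $[-1,1]^d$. Conditioning on the other $\xi_i$ shows that $|c_j|<c_j^{(j)}/(2d)$ has probability at most $1/(2d)$. We can therefore fix $c$ with
$$\|c\|_{\mathcal C^*}\le d,\qquad|c_j|\ge\frac{t_j}{2d\,s_j^{*4}}\quad\text{for all }j.$$
Let $\iota_j$ be the sign of $c_j$.

We may assume that $K$ is square integrable. Its margins are then square integrable, so their kurtoses are bounded by Lemma 2.4(i). Put $\sigma_j^2=\operatorname{Var}Z_j$ and $\theta=\max_j\sigma_j/s_j^*$. Our choice of signs makes every term $c_j\mathbb E(Z_j-\mu_j)^3$ positive. If $\theta\ge1$, Lemmas 2.4(i) and 2.7 give
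$$\frac{\theta^4}{8d}\le\sum_j\frac{|c_j|\sigma_j^4}{4t_j}\le\mathbb EF_c(Z-\mu)\lesssim\|c\|_{\mathcal C(\theta s^*,w)}\le d\,\theta^3.$$
Hence $\theta\lesssim1$ in all cases, and (2.6) applies with $s=s^*$. ∎

### 2.3. Construction of a nearly optimal correlation structure

The following lemma says that once third moments can be adjusted one margin at a time, the whole margins can be matched with exponential accuracy.

**Lemma 2.9.** *Let $u_1,\dots,u_d$ be unit vectors in $\mathbb R^d$. Let $g_1,\dots,g_d$ be standardized beta pdfs, with parameters $\gamma_j$ as in Lemma 2.4. Suppose that real cubic forms $P_j$ satisfy*
$$P_j(u_l)=\mathbb 1_{\{j=l\}},\qquad\gamma_j|P_j(\xi)|\le\epsilon|\xi|^3\quad(\xi\in\mathbb R^d),$$
*where $\epsilon\le\epsilon_1(d)$. Then there is a function $G$ with $0\le G(y)\le Ce^{-|y|^2/4}$ such that the images of $G(y)\,dy$ under $y\mapsto u_j^\top y$ have densities $G_j$ with*
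$$\sum_j\|G_j-g_j\|_1\le Ce^{-\kappa/\epsilon^2}.$$
*The constants depend only on $d$.*

**Proof.** See Section 5.

**Proposition 2.10.** *Let $\mu\in(0,1)^d$, $t_j=\mu_j(1-\mu_j)$, $w>0$ and $0<\epsilon\le\epsilon_0(d)$. There is a pdf $K$ with beta margins, support $\mathbb T_d$, mean $\mu$ and variances at most $\epsilon^2$, such that*
$$\mathbb EQ(Z-\mu)\lesssim\epsilon^2w^2+e^{-\kappa/\epsilon^2},\qquad\|K\|_2^2\lesssim\epsilon^{-d}/v(t,w).$$

**Proof.** *First step: approximate margins.* Let $\mathbf M=\mathbf H(s^*,w)^{1/2}$, with rows $M_j^\top$. Put $u_j=M_j/|M_j|$ and $\sigma_j=\epsilon|M_j|$. By (2.5), $|M_j|\le s_j^*\le t_j$. Hence there is a beta law with mean $\mu_j$ and variance $\sigma_j^2$. Its standardized pdf $g_j$ has $\gamma_j=\sigma_j/t_j\le\epsilon$.

For the uniform norm on $\mathcal C^*$, the functional $F_c\mapsto c_j$ has norm $1/N_j=t_j/s_j^{*4}$. By the Hahn–Banach theorem, it extends with the same norm to a functional $\mathcal L_j$ on all cubic forms. Set
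$$P_j(\xi)=|M_j|^3\,\mathcal L_j\big[z\mapsto(\xi^\top\mathbf M^{-1}z)^3\big].$$
Since $M_l^\top\mathbf M^{-1}z=z_l$, we have $P_j(u_l)=\mathbb 1_{\{j=l\}}$. Since $|\mathbf M^{-1}z|^2\le d+1$ on $\mathcal C^*$,
$$\gamma_j|P_j(\xi)|\le(d+1)^{3/2}\epsilon\,(|M_j|/s_j^*)^4|\xi|^3\le(d+1)^{3/2}\epsilon|\xi|^3 .$$
Lemma 2.9 therefore gives $G$ with $\sum_j\|G_j-g_j\|_1\le\eta:=Ce^{-\kappa/\epsilon^2}$. We take $\epsilon_0\le 1/2$ so small that $\eta<1$.

*Second step: exact margins.* Put
$$\widetilde G(y)=(1-\sqrt\eta)\,G(y)\prod_j\min\Big\{1,\frac{g_j}{G_j}(u_j^\top y)\Big\},$$
where a factor equals $1$ if $G_j$ vanishes. The images of $\widetilde G$ satisfy $\widetilde G_j\le(1-\sqrt\eta)g_j$. Also $\int G\ge1-\eta$, and the product removes a mass of at most $\eta$. Hence
$$\Delta_j:=g_j-\widetilde G_j=\sqrt\eta\,g_j+\Delta_j',\qquad0\le\Delta_j'\le g_j\le1,\qquad\int\Delta_j'\le2\eta .$$
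The functions $\Delta_j$ have a common mass $p_0\in[\sqrt\eta,3\sqrt\eta]$, and $\|\Delta_j\|_2\le\sqrt\eta+\sqrt{2\eta}\le3p_0$. Define
$$K(z)=\frac{\widetilde G\{\epsilon^{-1}\mathbf M^{-1}(z-\mu)\}}{\epsilon^d\det\mathbf M}+p_0\prod_j\frac{\Delta_j\{(z_j-\mu_j)/\sigma_j\}}{p_0\sigma_j}.$$
Its margins are exactly the chosen beta laws. Its second term is positive on $(0,1)^d$.

The squared $L^2$ norms of the two terms are at most $C/(\epsilon^d\det\mathbf M)$ and $9^d/\prod_j\sigma_j$. By Hadamard's inequality and (2.5), $\prod_j\sigma_j\ge\epsilon^d\det\mathbf M\asymp\epsilon^dv(t,w)$. Finally $Q(\mathbf My)\le w^2|y|^2$, so
$$\mathbb EQ(Z-\mu)\le\epsilon^2w^2\int|y|^2G(y)\,dy+2d\,p_0 .\qquad∎$$

### 2.4. The optimal risk

Put $t_j(x)=x_j(1-x_j)$, $\mathbf 1=(1,\dots,1)$, $L=\log n$ and
$$\rho_n(x)=\inf_{0<w\le1/2}\Big\{w^4+\frac1{n\,v(t(x)+w^2\mathbf 1,\,w)}\Big\}.$$

**Theorem 2.11.** *For every $V$, uniformly in $\lambda\in[0,1]$, $\alpha\in[0,1/8]$ and $n\ge3$,*
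$$\int_{\mathbb T_d^\alpha}\rho_n(x)\,dx\ \lesssim\ R_n^\alpha\ \lesssim\ (\log n)^{d/2}\int_{\mathbb T_d^\alpha}\rho_n(x)\,dx .$$

**Proof.** *Lower bound.* First, $\rho_n\lesssim1$: take $w=1/2$, and apply (2.8) and Lemma 2.6 with $s=\mathbf 1/4$.

Fix an estimator with beta margins and $x\in(0,1/4]^d$. Let $\bar D(x)$ be the maximum of $D$ over the $2^d$ points obtained from $x$ by reflections $x_j\mapsto1-x_j$. Put $w^2=C_0\bar D(x)^{1/2}$, and let $w_0\le1/4$ be a small constant. If $w>w_0$, then $\rho_n(x)\lesssim1\lesssim\bar D(x)$.

If $w\le w_0$, take the signs of Proposition 2.8 for $t=t(x)+w^2\mathbf 1$. Choose the reflected point $x'$ for which $\iota_j(1-2x_j')\ge1/2$ for all $j$. By (2.4), $K_{x'}$ satisfies the hypotheses of that proposition, so
$$1/v(t,w)\lesssim1+n\bar D(x).$$
The critical cell lies in $[-1,1]^d\cap\{|z^\perp|\le w\}$, so $v(t,w)\lesssim w^k$. For small $w_0$, the term $1$ can thus be dropped. Again $\rho_n(x)\lesssim\bar D(x)$.

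The function $\rho_n$ is invariant under reflections and nonincreasing in each $x_j\in[0,1/2]$. Consequently,
$$\int_{\mathbb T_d^\alpha}\rho_n\le6^d\int_{[\alpha,1/4]^d}\rho_n\lesssim\int_{\mathbb T_d^\alpha}D\le(d+2)\sup_{f\in\mathcal F}\int_{\mathbb T_d^\alpha}\mathrm{MSE}.$$

*Upper bound.* Let $w\in\{1/2,1/4,\dots\}$. Partition $\mathbb T_d$ into cubes of side $w^2$, and let $\mu$ be the centre of the cube containing $x$. Then $|\mu_j-x_j|\le w^2/2$ and $t_j(\mu)\ge w^2/4$, whence $t_j(x)+w^2\le7t_j(\mu)$.

Apply Proposition 2.10 with $w/\epsilon$ in place of $w$. Take for $\epsilon$ a small constant multiple of $L^{-1/2}$, so that $e^{-\kappa/\epsilon^2}\le1/n$. By (2.3) and Lemma 2.6,
$$\sup_{f\in\mathcal F}\mathrm{MSE}(x)\lesssim w^4+\frac{L^{d/2}}{n\,v(t(x)+w^2\mathbf 1,\,wL^{1/2})}.\tag{2.10}$$
A term $n^{-2}$ has been absorbed, because this volume is at most $1$.

Since $v$ is nondecreasing, the best dyadic $w$ makes (2.10) at most $CL^{d/2}\rho_n(x)$. Only countably many kernels are used, so the resulting family is measurable. ∎

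**Corollary 2.12.** *Let $\lambda=0$ and fix $\alpha\in(0,1/8]$. For every $V$ there is a rational number $d_*$, depending only on $V$, such that $R_n^\alpha=n^{-4/(4+d_*)+o(1)}$.*

**Proof.** On $\mathbb T_d^\alpha$, Lemma 2.6 gives $v(t(x)+w^2\mathbf 1,w)\asymp v(\mathbf 1,w)$, with constants depending on $\alpha$. By the Tarski–Seidenberg theorem, the positive function $w\mapsto\det\mathbf H(s^*(\mathbf 1,w),w)$ is semialgebraic. Its Puiseux expansion at $0$ and (2.5) give $v(\mathbf 1,w)\asymp w^{d_*}$ with $d_*$ rational. Now apply Theorem 2.11. ∎

## 3. Explicit rates with correlation structure

Put $b_n=(\lambda^{m/2}/n)^{4/(4+d)}$, which vanishes for $\lambda=0$. We use two consequences of (2.5):
$$1/\operatorname{vol}\mathcal C(\ell\mathbf 1,w)\asymp w^{-k}\ell^{-m}+\lambda^{m/2}w^{-d}\qquad(w\lesssim\ell),\tag{3.1}$$
$$\operatorname{vol}\mathcal C(\ell t,w)\gtrsim t_1\cdots t_d\,\operatorname{vol}\mathcal C(\ell\mathbf 1,w)\qquad(t\in(0,1]^d).\tag{3.2}$$
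The first follows by diagonalizing $\mathbf Q$. The second follows by expanding $\det\mathbf H^{-1}$ in the principal minors of $\mathbf Q$, which are nonnegative.

The upper bounds share one balancing step. Suppose that for every dyadic $w\le1/2$ some kernel gives
$$\sup_f\mathrm{MSE}(x)\lesssim w^4+\omega n^{-1}(w^{-\varkappa}+\lambda^{m/2}w^{-d}),\qquad \varkappa>0 .$$
Balance the terms, and use the uniform pdf if the balancing value of $w$ exceeds $1/2$. The uniform pdf has beta margins and $\mathrm{MSE}\le1$, so in either case
$$\sup_f\mathrm{MSE}(x)\lesssim(\omega/n)^{4/(4+\varkappa)}+\omega^{4/(4+d)}b_n.\tag{3.3}$$
For $\omega=\omega_0(x):=\prod_jt_j(x)^{-1}$, both powers of $\omega$ are integrable on $\mathbb T_d$.

In the direct lower bounds we put $w^2=C_0D(x)^{1/2}$. We may assume that $w$ is small, since otherwise $D(x)\gtrsim1$. Then $\|K_x\|_2^2\ge2$ by (2.6) and (3.1), and (2.4) gives
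$$nw^4\gtrsim\|K_x\|_2^2.\tag{3.4}$$

When $V$ contains no coordinate axis, we fix $a\in V^\perp$ with all $|a_j|\ge1$ and put $\alpha_0=(8\sum_j|a_j|)^{-2}$.

### 3.1. Unconstrained, standard and modified kernels

The first result is the usual bias–variance calculation, included as a benchmark.

**Proposition 3.1.** *If the infimum in (2.2) is taken over all pdfs $K_x$ on $\mathbb T_d$, its order is $b_n+n^{-4/(4+k)}$.*

**Proof.** For the upper bound, take $K_x$ uniform on $x+\mathcal C(t(x),w)\subseteq\mathbb T_d$, and use (2.3) and (3.1)–(3.3). For the lower bound, use (2.6) with $s=\mathbf 1$, then (3.1) and (3.4). ∎

Neither version in Example 2.2, with the bandwidths originally proposed, obtains any of this gain in order. This remains true when Sarmanov's structure is replaced by any other.

**Proposition 3.2.** *Let the copulas of the $K_x$ be arbitrary, and assume one of the following.*

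*(i) The margins are standard, with bandwidths that may depend on $x$.*

*(ii) The subspace $V$ contains no coordinate axis, and on $\mathbb T_d^{\alpha_0}$ the margins are modified, with bandwidths not depending on $x$.*

*Then $\sup_{f\in\mathcal F}\mathrm{MISE}\gtrsim n^{-4/(4+d)}$ for all $\lambda\in[0,1]$.*

**Proof.** It suffices to show that $\max_j\sigma_j\lesssim w$ on a set of targets whose volume is bounded below. Indeed, (2.6), (3.1) and (3.4) then give $nw^4\gtrsim w^{-d}$ on that set.

In case (i), for $x\in[1/8,1/4]^d$,
$$\sigma_j^2\le\frac{h_j}{4(1+3h_j)}\le\frac{(1-2x_j)h_j}{1+2h_j}=\mu_j-x_j\le w^2 .$$

In case (ii), $\sigma_l^2=t_l(x)h_l/(1+h_l)$. Let $h_j$ be the largest bandwidth. Take $x_j\in[1/4,1/2]$, and $x_l\in[\alpha_0,2\alpha_0]$ for $l\ne j$. Then $\sigma_l\le4\sqrt{\alpha_0}\,\sigma_j$ for $l\ne j$, and
$$|a|\,w\ge\{\operatorname{Var}(a^\top Z)\}^{1/2}\ge\sigma_j-\sum_{l\ne j}|a_l|\sigma_l\ge\sigma_j/2 .\qquad∎$$

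### 3.2. Beta-Gaussian kernel

A simple kernel already improves the rate. For $x\in(0,1)^d$ and $w\le1/2$, take the local bandwidth matrix
$$\mathbf H=(H_{ij})=\mathbf H(\gamma_0\sqrt w\,t(x),\,w),$$
with $\gamma_0\le 1$ from Lemma 2.4(iv). Use modified margins with $h_j/(1+h_j)=H_{jj}/t_j(x)$, so that $\sigma_j^2=H_{jj}$. Join them by the copula of $\mathcal N(0,\mathbf H)$.

**Proposition 3.3.** *This kernel has mean $x$ and satisfies*
$$\mathbb EQ(Z-x)\lesssim w^2,\qquad\|K_x\|_2^2\lesssim\omega_0(x)\,(w^{-k-m/2}+\lambda^{m/2}w^{-d}).$$

**Proof.** Write $Z_j=x_j+\sigma_jT_j(Y_j/\sigma_j)$, where $Y\sim\mathcal N(0,\mathbf H)$ has pdf $\varphi_{\mathbf H}$ and $T_j$ is the map of Lemma 2.4(iv). By (2.5), $\sigma_j\le\gamma_j\le\gamma_0\sqrt w$. Hence $\mathbb E(Z_j-x_j-Y_j)^2\lesssim\sigma_j^2\gamma_j^2\le w^2$. Together with $\mathbb EQ(Y)\le dw^2$, this proves the first bound.

By a change of variables, Hölder's inequality and Lemma 2.4(iv),
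$$\|K_x\|_2^2=\mathbb EK_x(Z)=\mathbb E\Big\{\varphi_{\mathbf H}(Y)\prod_jT_j'(Y_j/\sigma_j)^{-1}\Big\}\lesssim(\det\mathbf H)^{-1/2}.$$
Now use (2.5), (3.1) and (3.2). ∎

### 3.3. Cubic relations

Call $c\in\mathbb R^d$ a *cubic relation* if $F_c$ vanishes on $V$. Let $J$ be the union of the supports of the cubic relations. Let $V_J$ be the projection of $V$ on the coordinates in $J$, and put $r=\dim V_J$.

**Theorem 3.4.** *Let $\lambda\in[0,1]$ and $\alpha\in[0,1/8]$.*

*(i) For every $V$,*
$$b_n+n^{-4/(4+k+r/2)}\lesssim R_n^\alpha\lesssim b_n+n^{-4/(4+k+m/2)}.$$

*(ii) If $V$ contains no coordinate axis and $\alpha\le\alpha_0$, then*
$$R_n^\alpha\gtrsim b_n+\{(\log n)^{m/2}/n\}^{4/(4+k)}.$$

*(iii) If there is no nonzero cubic relation and $\alpha>0$, then, with a constant depending also on $\alpha$,*
$$R_n^\alpha\lesssim b_n+\{(\log n)^{m/2}/n\}^{4/(4+k)}.$$

**Proof.** (i) The upper bound follows from Proposition 3.3, (2.3) and (3.3). The term $b_n$ in the lower bounds, and the case $J=\emptyset$, follow from Proposition 3.1.

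Otherwise, a generic relation $c$ has support $J$. Since $F_c$ vanishes on $V_J$, the mean value theorem gives
$$|F_c(z)|\lesssim|z_J|^2\operatorname{dist}(z_J,V_J)\le|z_J|^2|z^\perp| .$$
For $t\le\mathbf 1$, (2.9) now yields $\max_Js_j^{*4}\lesssim w\max_Js_j^{*2}$, that is, $\max_Js_j^*\lesssim\sqrt w$. On the critical cell we thus have $|z|\lesssim1$, $|z_J|\lesssim\sqrt w$ and $|z^\perp|\le w$. Hence $v(t,w)\lesssim w^{k+r/2}$ for $w\le1/2$, and Theorem 2.11 gives the lower bound.

(ii) After reflecting coordinates, we may assume that all $a_j\ge1$. Let $x\in[\alpha_0,2\alpha_0]^d$, and let $w$ be small and defined as in (3.4). Then $a^\top\mu\le1/4$. The event $Z_j\ge1/2$ therefore forces $a^\top(Z-\mu)\ge1/4$, so it has probability $\lesssim w^2$.

On the other hand, the $j$th margin is square integrable, so $p,q>1/2$. Its normalizing beta function is thus at most $\pi$. Integrating its pdf over $[1/2,3/4]$ gives
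$$\mathbb P(Z_j\ge1/2)\ge4^{-\nu-1}/\pi .$$
It follows that $\nu\gtrsim\log(1/w)$ and $\sigma_j^2\lesssim1/\log(1/w)$ for every $j$. By (2.6), (3.1) and (3.4),
$$nw^{4+k}\gtrsim\{\log(1/w)\}^{m/2}.$$
This implies $nw^{4+k}\gtrsim L^{m/2}$. Integrate $D(x)\asymp w^4$ over these $x$.

(iii) Here $c\mapsto\max\{|F_c(z)|:z\in V,\ |z|\le1\}$ is a norm. Let $w\le1$ and $\ell=\min(1,w/\sqrt\lambda)$. The cell $\mathcal C(\ell\mathbf 1,w)$ contains the ball of radius $\ell$ in $V$, so $N_j(\ell\mathbf 1,w)\gtrsim\ell^3\ge\ell^4$. On $\mathbb T_d^\alpha$ one has $t_j(x)\ge\alpha/2$. Lemma 2.6 and (3.1) then give
$$1/v(t(x),w)\lesssim w^{-k}+\lambda^{m/2}w^{-d}.$$
For $wL^{1/2}\le1$, (2.10) becomes
$$\sup_f\mathrm{MSE}(x)\lesssim w^4+n^{-1}(L^{m/2}w^{-k}+\lambda^{m/2}w^{-d}).$$
The balancing value of $w$ satisfies this restriction for large $n$, uniformly in $\lambda$. ∎

**Corollary 3.5.** *For almost every subspace $V$ of dimension $m$,*
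$$R_n^\alpha\asymp\begin{cases}b_n+\{(\log n)^{m/2}/n\}^{4/(4+k)}&\text{if }d\le\binom{m+2}3\text{ and }\alpha\in(0,\alpha_0]\text{ is fixed},\\[1mm] b_n+n^{-4/(4+k+m/2)}&\text{if }d>\binom{m+2}3\text{ and }\alpha\in[0,1/8].\end{cases}$$

**Proof.** Write $V$ as the range of a $d\times m$ matrix, whose rows are linear forms on $\mathbb R^m$. Cubes of linear forms span the space of cubic forms, which has dimension $N=\binom{m+2}3$. Hence, outside a proper algebraic set of matrices, any $\min(d,N)$ of the $d$ cubes are independent. Since $m<d$, we may also assume that $V$ contains no coordinate axis.

If $d\le N$, there is no nonzero relation, and (ii) and (iii) apply. If $d>N$, any $N+1$ cubes satisfy a relation with no zero coefficient. Then $r=m$, and (i) applies. ∎

### 3.4. Single-index densities on the whole cube

For hyperplanes we can evaluate the contribution of the boundary as well. In dimension three it dominates the risk.

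**Theorem 3.6.** *Let $\lambda=0$ and $V=a^\perp$, where no coordinate of $a$ vanishes. Then*

*(i) $R_n\asymp n^{-8/11}$ for $d=2$;*

*(ii) $R_n=n^{-10/13+o(1)}$ for $d=3$;*

*(iii) $R_n=n^{-4/5+o(1)}$ for $d=4$;*

*(iv) $R_n\asymp\{(\log n)^{(d-1)/2}/n\}^{4/5}$ for $d\ge5$.*

**Proof.** For $d=2$, the vector $(a_1^3,a_2^3)$ is a cubic relation. Theorem 3.4(i) applies with $r=m=k=1$. From now on $d\ge3$.

*Lower bounds.* For $d\ge4$, use Theorem 3.4(ii). For $d=3$, put $w_n=n^{-2/13}$ and consider the critical cell for $t=(1,1,2w_n)$ and $w=w_n$. On this cell $|z_3|\le2w_n$, so $|a_1z_1+a_2z_2|\lesssim w_n$. Bounding $N_1$ and $N_2$ by means of $c=(a_1^3,a_2^3,0)$, we obtain $s_1^*,s_2^*\lesssim\sqrt{w_n}$ from (2.9). The volume of the cell is therefore $\lesssim w_n^{5/2}$.

Let $x_3\le w_n$. Separate the cases $w\le w_n$ and $w>w_n$ in the definition of $\rho_n$. By the monotonicity of $v$,
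$$\rho_n(x)\gtrsim\min\{n^{-1}w_n^{-5/2},\,w_n^4\}=w_n^4.$$
Theorem 2.11 gives $R_n\gtrsim w_n^5=n^{-10/13}$.

*A volume bound.* Let $w\le1$, and relabel the coordinates so that $1\ge t_1\ge\dots\ge t_d$. Put
$$\tau=\min\{t_2,\sqrt{t_2(t_3+w)}\},\qquad s_1=\max\{\tau,\min(t_1,w)\},\quad s_2=\tau,\quad s_j=t_j\ \ (j\ge3).$$
Then $s_1\ge\dots\ge s_d$. For a small constant $\kappa$, the cell $\mathcal C(s,w)$ contains the vectors
$$z^{jl}=\kappa\min(s_j,s_l)(e_j/a_j-e_l/a_l).$$

For $j\ge3$, apply (2.7) to $(z^{j1},z^{j2},z^{j2})$. This gives $N_j\gtrsim t_j^3$. For $j=1,2$, apply it to $(z^{12},z^{12},z^{j3})$ and to $(z^{12},z^{12},\min(\tau,w/2)e_j)$. This gives
$$t_jN_j\gtrsim\tau^2\,t_2\max\{t_3,\min(\tau,w)\}\ge\tau^4/2.$$
Also $t_1N_1\gtrsim\min(t_1,w)^4$ by (2.8). Hence $s_j^4\lesssim t_jN_j$ for all $j$.

For small $\kappa$, the cell contains the set where $|a^\top z|\le\kappa\min(t_1,w)$ and $|z_j|\le\kappa s_j$ for $j\ge2$. By Lemma 2.6, for $0\le\beta\le1/2$,
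$$v(t,w)\gtrsim\min(t_1,w)\,\tau\prod_{j\ge3}t_j\gtrsim w\sqrt{t_3+w}\,\prod_jt_j\ge\frac{w^{3/2-\beta}}{\omega_\beta},\qquad\omega_\beta=t_3^{-\beta}\prod_jt_j^{-1}.\tag{3.5}$$

*Upper bounds.* Take $t=t(x)$, so that $t_3$ is the third largest of the $t_j(x)$. Integrating first over the smaller coordinates shows that $\omega_\beta^\theta$ is integrable on $\mathbb T_d$ when
$$(d-2)(1-\theta)>\beta\theta.\tag{3.6}$$
By (3.5) and $\rho_n\lesssim1$, we have $\rho_n\lesssim(\omega_\beta/n)^\theta$ with $\theta=8/(11-2\beta)$. For this $\theta$, condition (3.6) reads $\beta<3(d-2)/(2d+4)$. Let $\beta$ increase to $3/10$ if $d=3$, and to $1/2$ if $d=4$. Theorem 2.11 then gives (ii) and (iii).

For $d\ge5$, take $\beta=1/2$ and a dyadic $w\asymp(L^{m/2}\omega_{1/2}/n)^{1/5}$. Where $wL^{1/2}\le1/2$, (2.10) and (3.5) give
$$\sup_f\mathrm{MSE}(x)\lesssim(L^{m/2}\omega_{1/2}/n)^{4/5}.$$
Elsewhere $\omega_{1/2}\gtrsim nL^{-(m+5)/2}$, and we use the uniform pdf. Condition (3.6) holds for some $\theta>4/5$. Hence $\omega_{1/2}^{4/5}$ is integrable and, by Markov's inequality, the exceptional set has volume $O(n^{-4/5})$. This proves (iv). ∎

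Table 3.1 collects these exponents.

| Kernels | $d=2$ | $d=3$ | $d\ge4$ |
|---|---|---|---|
| Standard or modified as in Proposition 3.2, any copula | $\le2/3$ | $\le4/7$ | $\le4/(4+d)$ |
| Best with beta margins | $8/11$ | $10/13$ | $4/5$ |
| Best without constraint on the margins | $4/5$ | $4/5$ | $4/5$ |

*Table 3.1: Exponent of $1/n$ in the maximal MISE on $[0,1]^d$, under the assumptions of Theorem 3.6.*

## 4. Summary and final remarks

We have measured what a correlation structure can add to beta kernels when the density is nearly flat along a subspace containing no coordinate axis. With standard margins, or with modified margins and global bandwidths, no copula improves the order of the maximal risk. Modified margins with local bandwidths and a Gaussian copula do improve it, and they are rate-optimal for an oblique direction in the bivariate case. When the cubes of the coordinates are linearly independent on the subspace, the kernel of Proposition 2.10 goes further. Away from the boundary, it then misses the unconstrained rate only by an unavoidable logarithmic factor.

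The results have three limits. First, a logarithmic gap remains in Theorem 2.11 for a general subspace, and Theorem 3.6 gives only the exponent for $d=3,4$. Second, the kernels may depend on $V$ and $\lambda$ but not on the data, so bandwidth selection and division by the random total mass are not covered. Third, Proposition 2.10 establishes what is attainable and makes no claim about moderate sample sizes. The beta-Gaussian kernel of Section 3.2 is explicit, and is the natural candidate for practical use.

## 5. Appendix

### 5.1. Proof of Lemma 2.4

Put $a=(1-2\mu)\gamma$ and $b=1/(\nu+1)$, so that $|a|\le\gamma$ and $b=\delta\gamma^2\le\gamma^2$. Integration by parts gives the usual Stein identity for the beta law:
$$\mathbb E\{(1+aS-bS^2)\phi'(S)\}=(1-b)\,\mathbb E\{S\phi(S)\}.\tag{5.1}$$

*Parts (i) and (ii).* Let $y(\zeta)=\sum_{l\ge1}y_l\zeta^l$ be the logarithmic derivative of $\mathbb Ee^{\zeta S}$ near $0$. Taking $\phi(s)=e^{\zeta s}$ in (5.1) gives
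$$(1-b)y+b\zeta y'=\zeta(1+ay-by^2).$$
Thus $y_1=1$ and, for $l\ge2$,
$$\{1+(l-1)b\}\,y_l=ay_{l-1}-b\sum_{i+j=l-1}y_iy_j .$$
By induction $|y_{l+1}|\le\mathfrak m_l\gamma^l$, where $\mathfrak m_0=1$ and $\mathfrak m_l=\mathfrak m_{l-1}+\sum_{i+j=l-2}\mathfrak m_i\mathfrak m_j$. These are the Motzkin numbers. They count certain paths of length $l$ with three kinds of step, so $\mathfrak m_l\le3^l$.

Hence $\psi(\zeta)=\sum_{l\ge2}y_l\zeta^{l-2}/(l+1)$ converges for $|\zeta|<1/(3\gamma)$, and $|\psi|\le2\gamma$ for $|\zeta|\le1/(6\gamma)$. Analytic continuation proves (ii).

The moment formulas follow from $\mathbb ES^3=2y_2=2a/(1+b)$ and $\mathbb ES^4=3+6y_3$. Square integrability of a beta pdf means that $p,q>1/2$, and then $\gamma^{-2}>pq/\nu>1/4$.

*Part (iii).* Here $\min(p,q)\ge\nu\delta=\gamma^{-2}-\delta\ge2l$. Therefore
$$\mathbb E\{Z(1-Z)\}^{-l}=\frac{(\nu-1)\cdots(\nu-2l)}{\prod_{i=1}^l(p-i)(q-i)}\le(4/\delta)^l.\tag{5.2}$$
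Let $\bar g$ be the pdf of $Z$. Its derivatives of order less than $l$ vanish at $0$ and $1$. As in Rodrigues' formula,
$$\bar g^{(l)}(z)=A(z)\,\bar g(z)\{z(1-z)\}^{-l},$$
where $A$ is a polynomial of degree $l$. Its leading coefficient has modulus $(\nu-2)\cdots(\nu-l-1)\le\nu^l$. Integrating by parts $l$ times gives $\int A\bar g^{(l)}\le l!\,\nu^l$. By the Cauchy–Schwarz inequality and (5.2),
$$\|g^{(l)}\|_1^2=\sigma^{2l}\|\bar g^{(l)}\|_1^2\le\sigma^{2l}\,l!\,\nu^l(4/\delta)^l\le(4l)^l.$$
This bounds the characteristic function as claimed. For $l=1$ it gives $g\le\|g'\|_1/2\le1$.

*Part (iv).* We use Proposition 3.1 of Ledoux et al. (2015). If a centred variable $S$ satisfies $\mathbb E\{S\phi(S)\}=\mathbb E\{\tau(S)\phi'(S)\}$ for all smooth test functions $\phi$, then its squared quadratic Wasserstein distance to the standard normal law is at most $\mathbb E\{\tau(S)-1\}^2$. On the line, this distance is attained by the increasing map $T$. By (5.1),
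$$\tau(S)-1=\frac{aS-b(S^2-1)}{1-b},$$
which proves the first bound.

Direct differentiation gives $|(g'/g)(S)|\le\delta(|S|+\gamma)/\{Z(1-Z)\}$. For small $\gamma_0$, part (ii) bounds $\mathbb ES^{2d}$, and (5.2) holds with $l=2d$. Hence $\mathbb E|(g'/g)(S)|^d\lesssim1$.

Let $F_S$ be the distribution function of $S$, and put $\Theta=g\circ F_S^{-1}$. Then $\Theta(0)=\Theta(1)=0$ and $\Theta'=(g'/g)\circ F_S^{-1}$. Hardy's inequality, applied at both endpoints, gives
$$\int_0^1\Big\{\frac{\Theta(u)}{\min(u,1-u)}\Big\}^d du\lesssim\int_0^1|\Theta'|^d\lesssim1 .$$
Let $\varphi$ and $\Phi$ be the standard normal pdf and distribution function. Then $1/T'(W)=\Theta\{\Phi(W)\}/\varphi(W)$ and $\varphi\ge\sqrt{2/\pi}\min(\Phi,1-\Phi)$. The second bound follows. ∎

### 5.2. Proof of Lemma 2.9

*Interpolation.* Taking $\xi=u_j$ in the hypothesis shows that $\gamma_j\le\epsilon$. Let $S_j$ have pdf $g_j$, and let $\psi_j$ be given by Lemma 2.4(ii). For $\zeta\in\mathbb C^d$ with $|\zeta|<1/(6\epsilon)$, define
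$$\Lambda(\zeta)=\tfrac12\zeta^\top\zeta+\Psi(\zeta),\qquad\Psi(\zeta)=\sum_jP_j(\zeta)\,\psi_j(u_j^\top\zeta).$$
Then $|\Psi(\zeta)|\le C\epsilon|\zeta|^3$. Since $P_j(u_l)=\mathbb 1_{\{j=l\}}$,
$$e^{\Lambda(\tau u_j)}=\mathbb Ee^{\tau S_j}\qquad(\tau\in\mathbb C,\ |\tau|<1/(6\epsilon)).\tag{5.3}$$

Let $\theta\le1/10$ be a small constant, chosen below. Put $\Omega=\kappa_1/\epsilon$, where $\kappa_1\le1/48$ is so small that Cauchy's estimates give $\|\nabla^2\Psi\|\le\theta$ on $|\zeta|\le4\Omega$. We can make $\Omega$ large by decreasing $\epsilon_1$. On this ball, for real $\eta$ and $\xi$,
$$\operatorname{Re}\Lambda(\eta+i\xi)\le0.55|\eta|^2-0.45|\xi|^2.\tag{5.4}$$

Fix a smooth radial function $0\le\chi\le1$, equal to $1$ on $|\xi|\le1$ and to $0$ on $|\xi|\ge2$. For $|\eta|\le\Omega/2$, set
$$I(\eta,y)=(2\pi)^{-d}\int\chi(\xi/\Omega)\exp\{\Lambda(\eta+i\xi)-(\eta+i\xi)^\top y\}\,d\xi .$$
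This is real, by the symmetry $\xi\mapsto-\xi$.

Differentiate $I(s\eta,y)$ in $s\in[0,1]$. By holomorphy, the derivative acts on the exponential as $-i\eta^\top\nabla_\xi$. An integration by parts moves it onto the cutoff, whose gradient is supported in $\Omega\le|\xi|\le2\Omega$. Hence (5.4) gives
$$|I(\eta,y)-I(0,y)|\le C\Omega^de^{-0.3\Omega^2}\le Ce^{-\Omega^2/4}\qquad\text{if }\eta^\top y\ge0.\tag{5.5}$$

*Positivity.* For $|y|\le\Omega/4$, the map $\eta\mapsto y-\nabla\Psi(\eta)$ is a contraction of the real ball of radius $\Omega/2$. Its fixed point $\eta=\eta(y)$ is continuous in $y$. It satisfies $\nabla\Lambda(\eta)=y$ and $|y-\eta|\le|\eta|/10$. Thus
$$\eta^\top y\ge0.9|\eta|^2,\qquad\Lambda(\eta)-\eta^\top y\le-0.35|\eta|^2\le-|y|^2/4 .$$
Taylor's formula at $\eta$ gives
$$I(\eta,y)=(2\pi)^{-d}e^{\Lambda(\eta)-\eta^\top y}\int\chi(\xi/\Omega)\,e^{-|\xi|^2/2+\varrho(\xi)}\,d\xi,\qquad|\varrho(\xi)|\le\theta|\xi|^2/2 .$$
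The last integral is real. It differs from $(2\pi)^{d/2}$ by at most
$$\int e^{-|\xi|^2/2}(e^{\theta|\xi|^2/2}-1)\,d\xi+\int_{|\xi|>\Omega}e^{-|\xi|^2/2}\,d\xi,$$
which is less than $1$ for small $\theta$ and large $\Omega$. Define $G(y)=I(\eta(y),y)$ for $|y|\le\Omega/4$, and $G(y)=0$ otherwise. Then $0\le G(y)\le Ce^{-|y|^2/4}$.

*Tails.* For $|y|>\Omega/4$, take $\eta=\Omega y/(4|y|)$. Then (5.4) and (5.5) give $|I(0,y)|\le Ce^{-\Omega^2/40}$.

By (5.4) and Cauchy's estimates on unit balls, the derivatives of $\chi(\xi/\Omega)e^{\Lambda(i\xi)}$ up to order $2d+2$ have bounded $L^1$ norms. Hence, for all $y$,
$$|I(0,y)|\le C(1+|y|)^{-2d-2}.\tag{5.6}$$
Integrate the geometric mean of these two bounds over $|y|>\Omega/4$, and use (5.5) on $|y|\le\Omega/4$. This yields
$$\|G-I(0,\cdot)\|_1\le Ce^{-\kappa\Omega^2}.\tag{5.7}$$

*Margins.* Let $I_j$ be the density of the image of $I(0,y)\,dy$ under $y\mapsto u_j^\top y$. By (5.3), its Fourier transform is $\chi(\tau u_j/\Omega)\,\mathbb Ee^{i\tau S_j}$. Lemma 2.4(iii), with $l=\lfloor\Omega^2/16\rfloor\ge2$, gives
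$$\|I_j-g_j\|_\infty\le\int_{|\tau|\ge\Omega}\Big(\frac\Omega{2|\tau|}\Big)^ld\tau\le Ce^{-\kappa\Omega^2}.$$
By (5.6), $|I_j|$ has a bounded first absolute moment, and so has $g_j$. Splitting the integral at $|s|=\|I_j-g_j\|_\infty^{-1/2}$ gives $\|I_j-g_j\|_1\le C\|I_j-g_j\|_\infty^{1/2}$. Finally, $\|G_j-I_j\|_1$ is bounded by (5.7). Since $\Omega=\kappa_1/\epsilon$, the lemma follows. ∎
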